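\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{pf}{Proof}
\newcommand{\MSE}[1]{\mathrm{MSE}\left(#1\right)}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\vbeta}{\boldsymbol{\beta}}

\begin{document}

\begin{frontmatter}
\title{On the Oracle Bounds for MMSE and MAP Denoising Over a Unitary Dictionary: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A natural way to judge a denoiser of sparse signals is to compare it
with an oracle that is told which atoms are active. For a
Bernoulli--Gaussian representation over a unitary dictionary, Turek,
Yavneh, Protter and Elad proved that the errors of the
Minimum-Mean-Squared-Error (MMSE) and Maximum A-Posteriori (MAP)
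estimators exceed the oracle's by at most an explicit factor, whatever
the measurement and the dimension. In this work we give a short and
self-contained proof of both bounds, with the same hypotheses and
constants. We first obtain the three errors from one scalar identity.
We then show that all the constants follow by substitution into the
inequality $u\le e^{u-1}$. The argument needs no matrix inverses,
determinants or enumeration of supports, and no derivatives of the
error ratios. It also gives the exact value of the implicit MMSE
constant, and it covers atoms with unequal variances.
\end{abstract}

\begin{keyword}
Sparse representations \sep MMSE \sep MAP \sep Oracle \sep Unitary dictionary \sep Tangent-line inequality
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:Intro}

In the denoising problem we observe a signal in white Gaussian noise and
wish to recover it. Doing so requires a model for the signal, and a
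widely used one describes it as $\ve{D}\ve{x}$, where $\ve{D}$ is a known
dictionary and $\ve{x}$ has few non-zeros \cite{BDE}. Once a prior is
placed on $\ve{x}$, two estimators suggest themselves. The MAP estimator
commits to the most probable support, while the MMSE estimator averages
over all of them.

When the dictionary is unitary and the entries of $\ve{x}$ are
independent, both estimators act on each entry of the transformed
measurement separately. This is the standard setting of Bayesian wavelet
shrinkage, where the posterior for a prior that mixes a point mass with a
Gaussian has long been known \cite{ASS,CPV}. The resulting shrinkage
curves also serve as a benchmark for approximate MMSE algorithms
\cite{SSRLE}.

How much is lost by not knowing the support? For a deterministic
$\ve{x}$, the work in \cite{CT,BEE} places several pursuit algorithms
within a logarithmic factor of an oracle. A Bayesian answer for the
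unitary case was given by Turek, Yavneh, Protter and Elad \cite{TYPE},
whose main result bounds the ratio of the MMSE and MAP errors to the
oracle's error, uniformly over the measurement.\footnote{These are
Theorems 4 and 6 and Corollaries 5 and 7 of \cite{TYPE}. A journal
version appeared as \cite{TYE}. Our numbering and comparisons refer to
\cite{TYPE} only.} Theirs is the only proof known to us. It starts from
matrix formulae for a general dictionary, and reduces sums over all $2^n$
supports by two combinatorial identities. A lemma on ratios of sums then
leads to two scalar functions. The MMSE function is replaced by a
piecewise majorant, and this majorant and the MAP function are each
maximized by differentiation and a study of the break point.

In this note we prove the same statements more simply. The main
observation is that the normalized energy $s$ of a transformed
coefficient is, up to a shift, the logarithm of the posterior odds $q$
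that its atom is active. A logarithm lies below its tangents, so
$s\le a+bq$ for a whole family of pairs $(a,b)$. The relative excess
error of the coefficient is $2s/(1+q)$ for the MMSE and $2s/\max(1,q)$
for the MAP. The first is at most $2a$ when $a=b$, and the second is at
most $2(a+b)$. Each of the four constants in \cite{TYPE} is then verified
by naming one pair.

The ingredients are classical. The scalar posterior is that of
\cite{ASS,CPV}, and the tangent bound is the Fenchel--Young inequality
for the exponential. The error formulae, most of the notation, and the
idea of comparing errors atom by atom are due to \cite{TYPE}. Our
contribution is the shorter route through these formulae and the common
proof of the constants. No result of these papers is assumed below.

Section \ref{sec:Background} fixes the model and the error measure, and
Section \ref{sec:Unitary} computes the estimators. Section
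\ref{sec:Bounds} proves the bounds, and Section \ref{sec:Summary}
concludes. Unequal variances are treated in Appendix A.

\section{Background}
\label{sec:Background}

\subsection{The Signal Model}

We work in the model of \cite{TYPE}. The dictionary
$\ve{D}\in\real^{n\times n}$ is unitary, and the measurement is
\begin{equation}
\ve{y}=\ve{D}\ve{x}+\ve{v},\qquad x_k=I_kz_k\quad(1\le k\le n).
\end{equation}
Here $I_k\in\{0,1\}$ equals $1$ with probability $P_k\in(0,1)$, while
$z_k\sim\mathcal{N}(0,\sigma_x^2)$ and $v_k\sim\mathcal{N}(0,\sigma^2)$
with $\sigma_x,\sigma>0$. These $3n$ variables are independent. The
support is $\Sup=\{k:I_k=1\}$. We write
\begin{equation}
c^2=\frac{\sigma_x^2}{\sigma_x^2+\sigma^2},\qquad
G_k=\frac{P_k}{1-P_k}\sqrt{1-c^2},\qquad
G=\min_{1\le k\le n}G_k .
\end{equation}
The minimum $G$, denoted $G_m$ in \cite{TYPE}, belongs to an atom with
the smallest $P_k$.

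\subsection{The Estimators and Their Performance}

The oracle estimate is $\xh^{Oracle}=E\{\ve{x}\mid\ve{y},\Sup\}$. The MAP
estimate $\xh^{MAP}$ is the same function, evaluated at a support that
maximizes $P(\Sup\mid\ve{y})$. The MMSE estimate is
$\xh^{MMSE}=E\{\ve{x}\mid\ve{y}\}$.

All errors are conditional on the measurement:
$\MSE{\xh}=E\{\|\xh-\ve{x}\|_2^2\mid\ve{y}\}$. Following \cite{TYPE}, we
split the error of an estimator into the oracle's error and an excess,
\begin{equation}
MSE_1=\MSE{\xh^{Oracle}},\qquad MSE_2=\MSE{\xh}-MSE_1 .
\label{eq:split}
\end{equation}
The task is to bound $MSE_2/MSE_1$ for all $\ve{y}\in\real^n$.

\section{MAP \& MMSE Estimators for a Unitary Dictionary}
\label{sec:Unitary}

Observing $\ve{y}$ is equivalent to observing
$\vbeta=\ve{D}^T\ve{y}=\ve{x}+\ve{D}^T\ve{v}$, and $\ve{D}^T\ve{v}$ is
again white Gaussian noise of variance $\sigma^2$. The triples
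$(I_k,x_k,\beta_k)$ are therefore independent. Given $\ve{y}$, the pairs
$(I_k,x_k)$ remain independent, and the law of the $k^{th}$ pair depends
on $\beta_k$ alone.

The variable $\beta_k$ is a centered Gaussian of variance
$\sigma_x^2+\sigma^2$ given $I_k=1$, and of variance $\sigma^2$ given
$I_k=0$. Let $g_k=P(I_k=1\mid\ve{y})$. Multiplying the prior odds by the
ratio of these two densities gives the posterior odds,
\begin{equation}
q_k=\frac{g_k}{1-g_k}=G_ke^{s_k},
\qquad\mbox{where}\quad s_k=\frac{c^2\beta_k^2}{2\sigma^2}.
\label{eq:odds}
\end{equation}

If $I_k=0$ then $x_k=0$. Given $I_k=1$, the centered variables
$x_k-c^2\beta_k$ and $\beta_k$ are jointly Gaussian and uncorrelated,
hence independent, and the first has variance
$(1-c^2)\sigma_x^2=c^2\sigma^2$. Thus,
\begin{equation}
E\{x_k\mid\ve{y},\Sup\}=I_kc^2\beta_k,\qquad
\mathrm{Var}\{x_k\mid\ve{y},\Sup\}=I_kc^2\sigma^2 .
\label{eq:moments}
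\end{equation}
All three estimators consequently have the form
$\hat x_k=h_kc^2\beta_k$, where $h_k$ is a guess of $I_k$:
\begin{itemize}
\item {\bf The oracle} takes $h_k=I_k$.
\item {\bf The MAP} takes for $h_k$ a most probable value of $I_k$ given
$\ve{y}$, because the indicators are conditionally independent. Ties may
be broken either way.
\item {\bf The MMSE} takes $h_k=E\{I_k\mid\ve{y}\}=g_k$.
\end{itemize}

\section{Performance Analysis}
\label{sec:Bounds}

\subsection{Deriving the Estimators' MSE}

By Equation \eqref{eq:moments}, the mean squared error of $\hat x_k$
given $\ve{y}$ and $\Sup$ is
$I_kc^2\sigma^2+(I_k-h_k)^2c^4\beta_k^2$. Since
$c^4\beta_k^2=2c^2\sigma^2s_k$, taking the expectation given $\ve{y}$ and
summing over $k$ yields
\begin{equation}
\MSE{\xh}=c^2\sigma^2\sum_{k=1}^n
\Big[g_k+2s_k\,E\{(I_k-h_k)^2\mid\ve{y}\}\Big].
\label{eq:master}
\end{equation}
The remaining expectation is $0$ for the oracle. For the MMSE it is the
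variance of $I_k$, namely $g_k(1-g_k)=g_k/(1+q_k)$. For the MAP it is the
probability of a wrong guess, namely
$\min(g_k,1-g_k)=g_k/\max(1,q_k)$. Hence,
\begin{equation}
MSE_1=c^2\sigma^2\sum_{k=1}^n g_k>0,\qquad
MSE_2=c^2\sigma^2\sum_{k=1}^n g_kr_k,
\label{eq:errors}
\end{equation}
where
\begin{equation}
r_k=\frac{2s_k}{1+q_k}\quad\mbox{for the MMSE},\qquad
r_k=\frac{2s_k}{\max(1,q_k)}\quad\mbox{for the MAP}.
\label{eq:rk}
\end{equation}
In both cases $MSE_2/MSE_1$ is a weighted average of the numbers $r_k$.

\subsection{MMSE Performance Bound}

Our only analytic tool is $u\le e^{u-1}$, which holds for all real $u$.
We use it in the following form.

\begin{lemma}\label{lem:tangent}
If $a,b\ge0$ satisfy $Gbe^{a+1}\ge1$, then $s\le a+b\,Ge^s$ for every
real $s$.
\end{lemma}

\begin{pf}
We have $s-a\le e^{s-a-1}\le b\,Ge^s$. \hfill $\Box$
\end{pf}

The first bound is obtained by taking $a=b$.

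\begin{theorem}\label{th:MMSE}
Let $r^\star$ be the maximum of $f_{MMSE}(s)=2s/(1+Ge^s)$ over $s\ge0$.
Then
\begin{enumerate}
\item The MMSE estimator has $MSE_2/MSE_1\le r^\star$ for every $\ve{y}$.
\item The constant obeys
\begin{equation}
r^\star\le
\begin{cases}
2\ln\dfrac{1}{4G} & G<\dfrac{1}{4e^2},\\[2ex]
\dfrac{2}{e\sqrt{G}} & G\ge\dfrac{1}{4e^2}.
\end{cases}
\label{eq:MMSEbound}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{pf}
The maximum exists, since $f_{MMSE}$ is continuous, non-negative, and
tends to $0$ at infinity. By Equation \eqref{eq:odds},
$q_k\ge Ge^{s_k}$, so $r_k\le f_{MMSE}(s_k)\le r^\star$. Equation
\eqref{eq:errors} now gives the first claim.

For the second, Lemma \ref{lem:tangent} with $a=b=t>0$ says that
\begin{equation}
Gte^{t+1}\ge1\quad\Longrightarrow\quad r^\star\le2t .
\label{eq:test}
\end{equation}
If $G<1/(4e^2)$, take $t=\ln\frac{1}{4G}>2$, for which
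$Gte^{t+1}=et/4>1$. Otherwise take $t=1/(e\sqrt G)$, for which
$Gte^{t+1}=e^{t-1}/t\ge1$. \hfill $\Box$
\end{pf}

\subsection{MAP Performance Bound}

The same lemma serves for the MAP, now with $a$ and $b$ chosen
separately.

\begin{theorem}\label{th:MAP}
Let $r^\star$ be the maximum of $f_{MAP}(s)=2s/\max(1,Ge^s)$ over
$s\ge0$. Then
\begin{enumerate}
\item The MAP estimator has $MSE_2/MSE_1\le r^\star$ for every $\ve{y}$.
\item The constant equals
\begin{equation}
r^\star=
\begin{cases}
2\ln\dfrac{1}{G} & G<e^{-1},\\[2ex]
\dfrac{2}{eG} & G\ge e^{-1}.
\end{cases}
\label{eq:MAPbound}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{pf}
As before, $q_k\ge Ge^{s_k}$ gives $r_k\le f_{MAP}(s_k)$, and the first
claim follows from Equation \eqref{eq:errors}.

Since $a+b\,Ge^s\le(a+b)\max(1,Ge^s)$, every pair allowed in Lemma
\ref{lem:tangent} gives $f_{MAP}\le2(a+b)$. If $G<e^{-1}$, take
$(a,b)=(\ln\frac1G-1,\,1)$. Otherwise take $(a,b)=(0,\,\frac{1}{eG})$.
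Both pairs are non-negative and have $Gbe^{a+1}=1$, and $2(a+b)$ is the
value stated in Equation \eqref{eq:MAPbound}. This value is attained, at
$s=\ln\frac1G$ in the first case and at $s=1$ in the second.
\hfill $\Box$
\end{pf}

\begin{corollary}\label{cor:gain}
For every $\ve{y}\in\real^n$,
\[
\MSE{\xh}\le(1+R)\cdot\MSE{\xh^{Oracle}},
\]
where $R$ is the right-hand side of Equation \eqref{eq:MMSEbound} for
$\xh=\xh^{MMSE}$, and that of Equation \eqref{eq:MAPbound} for
$\xh=\xh^{MAP}$.
\end{corollary}

\begin{pf}
Combine Equation \eqref{eq:split} with Theorems \ref{th:MMSE} and
\ref{th:MAP}. \hfill $\Box$
\end{pf}

\subsection{MMSE and MAP Bounds -- A Summary}

The bounds of \cite{TYPE} are now proved. We close this section with two
questions about their sharpness.

Can the ratio $r^\star$ actually occur? As noted in \cite{TYPE}, it can
when all the $P_k$ are equal. Let $s^\star$ maximize the relevant
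function, $f_{MMSE}$ or $f_{MAP}$, and take $\ve{y}=\ve{D}\vbeta$ with
$|\beta_k|=\sigma\sqrt{2s^\star}/c$ for all $k$.\footnote{This value
solves $s_k=s^\star$. The worst-case $\beta_k$ printed after Corollaries
5 and 7 of \cite{TYPE} differ from it, apparently through misprints.}
Then every $r_k$ equals $r^\star$, and so does their weighted average.

What is the exact MMSE constant? The best choice in Equation
\eqref{eq:test} is the unique $w>0$ with $Gwe^{w+1}=1$. It gives
$r^\star\le2w$, while $f_{MMSE}(w+1)=2(w+1)/(1+1/w)=2w$. Therefore
\begin{equation}
r^\star=2w=2W\!\left(\frac{1}{eG}\right),
\label{eq:exact}
\end{equation}
where $W$ is the Lambert function, the inverse of $w\mapsto we^w$ on the
positive axis \cite{CGHJK}. For example, at $G=0.01$ we get
$r^\star\approx5.27$, whereas Equation \eqref{eq:MMSEbound} gives $6.44$
and the MAP constant is $9.21$. Equation \eqref{eq:exact} does not appear
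in \cite{TYPE}, but the maximization behind it is not new. It is the
problem of optimal pricing under logit demand, whose solution through
$W$ is known \cite{AR}.

\section{Summary and Conclusions}
\label{sec:Summary}

We have reproved the worst-case MMSE and MAP bounds of \cite{TYPE}, with
their constants and their tightness for equal probabilities. Two changes
account for the brevity. First, using independence at the outset turns
the three estimators into three guesses of one bit. Equation
\eqref{eq:master} then replaces the matrix computations, the two
summation identities and the separate error derivations. Second,
bounding the numerator $s$ by a tangent line, instead of maximizing each
ratio, removes the piecewise majorant and both derivative analyses. What
remains is a one-line lemma and four substitutions.

\section*{Appendix A -- Unequal Variances}

The appendix of \cite{TYPE} extends the estimators, though not the
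bounds, to $z_k\sim\mathcal{N}(0,\sigma_k^2)$ with $\sigma_k>0$. The
bounds extend as well. Put $c_k^2=\sigma_k^2/(\sigma_k^2+\sigma^2)$, use
$c_k$ in place of $c$ in the definitions of $G_k$ and $s_k$, and keep
$G=\min_kG_k$. Equations \eqref{eq:odds}--\eqref{eq:master} were derived
one atom at a time, so they hold with $c_k$ in the $k^{th}$ term, and
\[
MSE_1=\sigma^2\sum_{k=1}^n c_k^2g_k,\qquad
MSE_2=\sigma^2\sum_{k=1}^n c_k^2g_kr_k,
\]
with $r_k$ as in Equation \eqref{eq:rk}. The ratio is again a weighted
average of the $r_k$, and again $q_k\ge Ge^{s_k}$. These are the only
facts about the model used in proving Theorems \ref{th:MMSE} and
\ref{th:MAP} and Corollary \ref{cor:gain}, so all three hold unchanged.

\end{document}
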